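# A pipelined parallel splitting augmented Lagrangian method with step size in (0,2), and the largest dual step under communication delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma, Xu and Yuan showed that a rank-two correction lets a parallel splitting of the augmented Lagrangian method use any relaxation step size $\alpha\in(0,2)$, however many blocks there are. Their correction needs the current constraint residual, so all blocks wait for a global sum in every iteration. We ask whether the range $(0,2)$ survives when this sum arrives $d$ iterations late and the blocks do not wait. For separable convex programs it does. An explicit multiplier rule with normalized dual step $1/(8(d+1)^2)$ converges for every $\alpha\in(0,2)$ and all reporting delays bounded by $d$, without smoothness or strong convexity. No stationary linear rule converges on all convex programs with a dual step above $4/(\alpha(d+1)^2)$. When the blocks are merely monotone, we determine the threshold for such rules exactly. It is $12/((d+1)(d+2)(d+3))$ for $\alpha=1$, and for $d\ge1$ it tends to zero as $\alpha\to2$. Delay therefore separates convex programs from monotone inclusions by a full power of $d$.

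## 1 Introduction

Consider the separable convex program

$$
\min\Big\{\theta(x):=\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \mathcal Ax:=\sum_{i=1}^pA_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_p\Big\}. \tag{1.1}
$$

Here $p\ge2$, each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and each $A_i\in\mathbb R^{m\times n_i}$ has full column rank. We assume that the Lagrangian $L(x,\lambda)=\theta(x)-\lambda^T(\mathcal Ax-b)$ has a saddle point on $\mathcal X\times\mathbb R^m$.

The augmented Lagrangian method (ALM) [12, 20] couples all blocks in one subproblem, and its direct Jacobian splitting can diverge [9]. He, Ma, Xu and Yuan [10] combined a parallel prediction step with a relaxation step corrected by a rank-two matrix. After that matrix is multiplied out, their method reads

$$
\begin{cases}
\tilde x_i^k=\arg\min\big\{\theta_i(x_i)-(\eta^k)^TA_ix_i+\frac\beta2\|A_ix_i-u_i^k\|^2\mid x_i\in\mathcal X_i\big\},\\[2pt]
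u_i^{k+1}=u_i^k-\alpha(u_i^k-A_i\tilde x_i^k)-\frac{\alpha}{p+1}r^k,\\[2pt]
\eta^{k+1}=\eta^k-\frac{\alpha\beta}{p+1}r^k,
\end{cases} \tag{1.2}
$$

where $r^k=\mathcal A\tilde x^k-b$, $u_i^0=A_ix_i^0$ and $\beta>0$. It converges for every $\alpha\in(0,2)$ and every $p$.

The prediction step of [10] needs no fresh communication, because even its multiplier update can run alongside the subproblems. The rank-two correction is different. No block can proceed until $r^k$ has been assembled and distributed. Pipelined Krylov methods avoid such waiting by computing while the sum is in transit [5]. This suggests the question of the present paper. *If the residual arrives $d$ iterations late, can the blocks keep a step size in $(0,2)$, and how large can the dual step then be?*

To make the question precise, let every block perform in every iteration the *local step*

$$
\begin{cases}
\tilde x_i^k=\arg\min\big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\|A_i(x_i-x_i^k)\|^2\mid x_i\in\mathcal X_i\big\},\\[2pt]
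x_i^{k+1}=x_i^k-\alpha(x_i^k-\tilde x_i^k),\qquad \alpha\in(0,2).
\end{cases} \tag{1.3}
$$

A *stationary rule with delay $d$* chooses the multipliers by

$$
\lambda^k=\lambda^0-\frac\beta p\sum_{j=d+1}^kc_j\,r^{k-j}, \tag{1.4}
$$

where the real numbers $c_j$ converge. Their limit $\sigma$ is the *dual step*. If the residual stays equal to $r$, the multiplier eventually moves by $-(\sigma\beta/p)r$ per iteration. The primal and dual step lengths are $\alpha/\beta$ and $\sigma\beta/p$, so their product cannot be improved by tuning $\beta$. As shown in Section 3.2, the method (1.2) has this form with $d=0$ and $\sigma=\alpha p/(p+1)$.

Fix $p,\alpha,\beta$ and $d$. Call a rule *admissible* for a class of problems if $(x^k,\lambda^k)$ converges to a primal-dual solution on every solvable problem of the class, from every starting point. Let $\sigma_{\rm cvx}$ be the supremum of the dual steps of the rules admissible for (1.1). Let $\sigma_{\rm mon}$ be the corresponding supremum when the subdifferentials of the blocks are replaced by arbitrary maximal monotone operators. We prove the following.

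- For convex blocks,
$$
\frac1{8(d+1)^2}\le\sigma_{\rm cvx}\le\frac4{\alpha(d+1)^2},\qquad \liminf_{d\to\infty}\ \alpha(d+1)^2\sigma_{\rm cvx}\ge8\sqrt3-12>1.85 . \tag{1.5}
$$
The first lower bound comes from an explicit rule that does not depend on $\alpha$. This rule also tolerates unequal delays and lost reports.

- For monotone blocks,
$$
\frac1{\sigma_{\rm mon}}=\frac{(d+1)(2+\alpha d)}4+\frac{\alpha^2d(d+1)(d+2)}{12(2-\alpha)} . \tag{1.6}
$$
Thus $\sigma_{\rm mon}=2$ for $d=0$, $\sigma_{\rm mon}=1-\alpha/2$ for $d=1$, and $\sigma_{\rm mon}$ has order $d^{-3}$ for fixed $\alpha$.

For monotone blocks, the best order $\alpha\sigma\asymp d^{-2}$ therefore forces $\alpha=O(1/d)$. Convex blocks attain this order with every fixed $\alpha\in(0,2)$.

Earlier treatments of delay pay for it in other ways. In ARock [18], the permitted relaxation parameter decreases like $1/d$. The asynchronous ADMM of [3] assumes smooth local functions and uses a proximal coefficient growing like $d^2$. When the coupling operator acts on delayed vectors, Latafat and Patrinos [16] assume strong convexity on both the primal and dual sides and take both steps of order $d^{-2}$. The constant-step result for the incremental aggregated ALM [1] needs a smooth, strongly concave dual function. In [21] the delayed quantity is the gradient of a smooth term.

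Asynchronous projective splitting [4] does allow bounded delays and relaxation in $(0,2)$. There the relaxation multiplies a projection of the whole primal-dual vector, whose length is computed from global inner products in each iteration. Passivity methods handle delays in continuous-time consensus optimization [8]. The minimax complexity of variational inequalities in which the whole operator is delayed is found in [22]. To our knowledge, neither (1.5) nor (1.6) has appeared before.

Section 2 collects the tools. Section 3 states the new algorithm, and Sections 4 and 5 establish its convergence and its rates. Section 6 proves (1.5) and (1.6). Section 7 treats linearized subproblems and unequal step sizes, and Section 8 concludes.

## 2 Preliminaries

Throughout, $\ell=d+1$ and $G=\beta\,\mathrm{diag}(A_1^TA_1,\dots,A_p^TA_p)\succ0$. We set $\tilde x^j=x^0$ for $j<0$ and write

$$
\delta^k=x^k-\tilde x^k,\qquad \Delta^k=\tilde x^k-\tilde x^{k-1},\qquad r^k=\mathcal A\tilde x^k-b,
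$$

with $\delta^{-1}=0$. By the Cauchy–Schwarz inequality,

$$
\|\mathcal Ax\|\le\sum_{i=1}^p\|A_ix_i\|\le\sqrt{p/\beta}\,\|x\|_G . \tag{2.1}
$$

### 2.1 Variational characterization

The problem with *monotone blocks* is to find $(x^*,\lambda^*)$ such that

$$
A_i^T\lambda^*\in T_i(x_i^*)\quad(i=1,\dots,p),\qquad \mathcal Ax^*=b, \tag{2.2}
$$

where each $T_i$ is maximal monotone. The subproblem in (1.3) then becomes the uniquely solvable inclusion

$$
A_i^T\lambda^k+\beta A_i^TA_i(x_i^k-\tilde x_i^k)\in T_i(\tilde x_i^k). \tag{2.3}
$$

The model (1.1) is the case $T_i=\partial\theta_i+N_{\mathcal X_i}$, where $N_{\mathcal X_i}$ is the normal cone. In this case (2.3) says that

$$
\theta(\tilde x^k)-\theta(x)\le(\lambda^k)^T\mathcal A(\tilde x^k-x)+(\tilde x^k-x)^TG\delta^k\qquad\forall x\in\mathcal X. \tag{2.4}
$$

Fix a solution and put $g_k=L(\tilde x^k,\lambda^*)-\theta(x^*)\ge0$. Taking $x=x^*$ and $x=\tilde x^{k-1}$ in (2.4) gives, respectively,

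$$
g_k\le(\lambda^k-\lambda^*)^Tr^k+(\tilde x^k-x^*)^TG\delta^k, \tag{2.5}
$$

$$
g_k-g_{k-1}\le(\lambda^k-\lambda^*)^T(r^k-r^{k-1})+(\Delta^k)^TG\delta^k. \tag{2.6}
$$

Inequality (2.6) holds for $k\ge1$, and also for $k=0$ if $x^0\in\mathcal X$. For monotone blocks, (2.5) remains true with $g_k$ replaced by $0$, but (2.6) is unavailable.

**Lemma 2.1.** *For every symmetric $H\succeq0$, every vector $x$ and all $k,N\ge0$,*

$$
(\tilde x^k-x)^TH\delta^k=\frac1{2\alpha}\big(\|x^k-x\|_H^2-\|x^{k+1}-x\|_H^2\big)-\frac{2-\alpha}2\|\delta^k\|_H^2, \tag{2.7}
$$

$$
\sum_{k=0}^N(\Delta^k)^TH\delta^k\le-\frac12\sum_{k=0}^N\|\Delta^k\|_H^2-\frac{\alpha(2-\alpha)}2\sum_{k=0}^N\|\delta^k\|_H^2. \tag{2.8}
$$

*Proof.* Expanding $\|x^k-x-\alpha\delta^k\|_H^2$ gives (2.7). The relaxation step also gives

$$
\Delta^k+\delta^k=(1-\alpha)\delta^{k-1}. \tag{2.9}
$$

Hence $2(\Delta^k)^TH\delta^k=(1-\alpha)^2\|\delta^{k-1}\|_H^2-\|\delta^k\|_H^2-\|\Delta^k\|_H^2$. Summation yields (2.8). ∎

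The coefficient $\frac12$ in (2.8) does not deteriorate as $\alpha\to2$. This is what allows one multiplier rule to serve the whole range $(0,2)$.

### 2.2 Some power series and matrices

For a real power series $F(q)=\sum_{j\ge0}f_jq^j$ and a sequence $(v^k)_{k\ge0}$, write $(F*v)^k=\sum_{j=0}^kf_jv^{k-j}$. Let $[F]$ be the $\ell\times\ell$ lower triangular Toeplitz matrix with first column $(f_0,\dots,f_d)^T$. Then $[F_1F_2]=[F_1][F_2]$. For $\tau\ge0$ define

$$
Z(q)=\frac{1-q}{1-(1-\alpha)q},\qquad J(q)=\frac{1+q}{2(1-q)},\qquad \Pi_\tau(q)=1+\tau(1-q).
$$

With $e=(1,\dots,1)^T\in\mathbb R^\ell$ we have $[J]+[J]^T=ee^T$. Solving the recursion (2.9) gives, for every vector $x$,

$$
\delta^k=(1-\alpha)^k(x^0-x)-\big(Z*(\tilde x-x)\big)^k. \tag{2.10}
$$

We use two classical facts about functions on the open unit disk $\mathbb D$; see [6].

**Lemma 2.2.** *(a) (Herglotz) If $F$ is analytic on $\mathbb D$, $\operatorname{Re}F\ge0$ and $F(0)$ is real, then $F(q)=\int_{|\omega|=1}\frac{\omega+q}{\omega-q}\,d\nu(\omega)$ for a finite nonnegative measure $\nu$.*

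*(b) (Carathéodory–Toeplitz) Real numbers $f_0,\dots,f_d$ are the first Taylor coefficients of a function analytic on $\mathbb D$ with nonnegative real part if and only if the corresponding matrix satisfies $[F]+[F]^T\succeq0$.*

### 2.3 Some properties

Put $Y=[\Pi_\tau/Z]$ and $y=Ye$. Since

$$
\frac{\Pi_\tau(q)}{Z(q)}=1+\frac{\alpha q}{1-q}+\tau\big(1+(\alpha-1)q\big),
$$

we have $y_0=1+\tau$, $y_j=1+\alpha j+\alpha\tau$ for $1\le j\le d$, and

$$
Y+Y^T=(2-\alpha)I+\alpha ee^T+\tau K\succ0. \tag{2.11}
$$

Here $K$ is tridiagonal with diagonal entries $2$ and off-diagonal entries $\alpha-1$, so that $K\succeq2(1-|\alpha-1|)I$. Define

$$
\sigma_\tau=\big(y^T(Y+Y^T)^{-1}y\big)^{-1}.
$$

**Property 2.1.** *Let $F=Z/\Pi_\tau-\sigma J$. Then $[F]+[F]^T$ is positive semidefinite if and only if $\sigma\le\sigma_\tau$, and it is positive definite if $\sigma<\sigma_\tau$.*

*Proof.* We have $[F]+[F]^T=Y^{-1}+Y^{-T}-\sigma ee^T=Y^{-1}(Y+Y^T-\sigma yy^T)Y^{-T}$. The claims follow from the definition of $\sigma_\tau$. ∎

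**Property 2.2.** *The number $1/\sigma_0$ equals the right-hand side of (1.6). For fixed $\alpha$ and $\tau=\ell/\sqrt{12}$,*

$$
\liminf_{\ell\to\infty}\alpha\ell^2\sigma_\tau\ge8\sqrt3-12 .
$$

*Proof.* For $\tau=0$, write $y=(1+\alpha d/2)e+\alpha z$ with $z_j=j-d/2$. Then $z\perp e$ and $\|z\|^2=d(d+1)(d+2)/12$. By (2.11), $e$ and $z$ are multiplied by $2+\alpha d$ and $2-\alpha$, respectively, under $Y+Y^T$. This gives the first claim.

For $\tau=\ell/\sqrt{12}$, write instead $y=\frac{\alpha\ell}2e+z$. For every $a\in\mathbb R^\ell$, the Cauchy–Schwarz inequality gives

$$
(y^Ta)^2\le\Big(\frac{\alpha\ell^2}4+\frac{z^TK^{-1}z}\tau\Big)\big(\alpha(e^Ta)^2+\tau a^TKa\big).
$$

By (2.11), the first factor is an upper bound for $1/\sigma_\tau$.

The entries of $z$ are $O(\ell)$ and are affine in $j$ for $j\ge1$. Thus $Kz-2\alpha z$ has at most three nonzero entries, and its norm is $O(\ell)$. Also

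$$
\|z\|^2=\alpha^2\ell\,(\tau^2+\ell^2/12)+O(\ell^2)=\alpha^2\ell^3/6+O(\ell^2).
$$

As $\|K^{-1}\|$ is bounded independently of $\ell$,

$$
z^TK^{-1}z=\frac{\|z\|^2-z^TK^{-1}(Kz-2\alpha z)}{2\alpha}=\frac{\alpha\ell^3}{12}+O(\ell^{5/2}).
$$

Hence $1/\sigma_\tau\le\alpha\ell^2\big(\frac14+\frac1{\sqrt{12}}+o(1)\big)$. The reciprocal of $\frac14+\frac1{\sqrt{12}}$ is $8\sqrt3-12$. ∎

## 3 Algorithm and remarks

### 3.1 Algorithm

All blocks perform (1.3) in every iteration with a common multiplier. When $\lambda^k$ is formed, the latest available report of block $i$ dates from iteration $t_i^k$. We assume only that

$$
k-\ell\le t_i^k\le k-1. \tag{3.1}
$$

Replacing every unreported value by the last reported one gives the estimates

$$
r^{j|k}=\sum_{i=1}^pA_i\tilde x_i^{\min\{j,\,t_i^k\}}-b,\qquad 0\le j\le k .
$$

**Pipelined parallel splitting ALM.** Choose $x^0\in\mathcal X$, $\mu^0\in\mathbb R^m$, $\beta>0$ and $\alpha\in(0,2)$. For $k=0,1,\dots$, set

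$$
\lambda^k=\mu^0-\gamma\Big(\sum_{j=0}^{k-1}r^{j|k}+\big(\ell+\tfrac12\big)r^{k|k}\Big),\qquad \gamma=\frac{\beta}{8p\ell^2}, \tag{3.2}
$$

and perform the local step (1.3).

**Remark 3.1.** For the constant delay $t_i^k=k-\ell$, the rule (3.2) is the recursion

$$
\lambda^{k+1}=\lambda^k-\frac{\beta}{8p(d+1)^2}\Big(r^{k-d}+\big(2d+\tfrac32\big)(r^{k-d}-r^{k-d-1})\Big). \tag{3.3}
$$

In control terms, this is proportional-integral feedback. If $\mathcal Ax^0=b$, it coincides with the stationary rule

$$
c_\ell=\big(2\ell+\tfrac12\big)\sigma,\qquad c_j=\sigma\ \ (j>\ell),\qquad \sigma=\frac1{8\ell^2}. \tag{3.4}
$$

**Remark 3.2.** No history has to be stored. For $t=t_i^k\ge0$, block $i$ enters (3.2) only through the two vectors $A_i\tilde x_i^t$ and $\sum_{j=0}^{t-1}A_i\tilde x_i^j$. If a report consists of these vectors, then reports may be lost or skipped as long as (3.1) holds. Running sums serve the same purpose in consensus algorithms [7]. In particular, if reports arrive promptly, one exchange every $\ell$ iterations suffices, because $\lambda^k$ is affine in $k$ between exchanges.

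### 3.2 Connection with the rank-two relaxed ALM

In (1.2), write $u_i^k=A_ix_i^k+w^k$, where $x_i^k$ follows the relaxation step in (1.3) and

$$
w^0=0,\qquad w^{k+1}=(1-\alpha)w^k-\tfrac{\alpha}{p+1}r^k .
$$

The subproblems of (1.2) are then those of (1.3) with $\lambda^k=\eta^k+\beta w^k$. The same substitution works if $r^k$ in (1.2) is replaced by $r^{k-d}$, and by $0$ for $k<d$. It produces the stationary rule

$$
c_j=\frac{\alpha p}{p+1}\big(1+(1-\alpha)^{j-d-1}\big),\qquad j\ge d+1,
$$

whose dual step is $\alpha p/(p+1)$. By Theorem 6.1 below, this delayed version of (1.2) diverges on some convex program whenever

$$
\alpha>\frac2{d+1}\sqrt{1+1/p}.
$$

So simply delaying the rank-two correction loses the range $(0,2)$ already at $d=1$.

## 4 Convergence

The first two lemmas hold for arbitrary multipliers $\lambda^k$ and any $\gamma>0$, and for monotone blocks with $g_k$ read as $0$. Given $\mu^0$, define

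$$
\mu^{k+1}=\mu^k-\gamma r^k,\qquad \bar\mu^k=\tfrac12(\mu^k+\mu^{k+1}),\qquad V_k=\frac{\|x^k-x^*\|_G^2}{2\alpha}+\frac{\|\mu^k-\lambda^*\|^2}{2\gamma}.
$$

**Lemma 4.1.** *For all $k\ge0$,*

$$
g_k+\frac{2-\alpha}2\|\delta^k\|_G^2\le V_k-V_{k+1}+(\lambda^k-\bar\mu^k)^Tr^k. \tag{4.1}
$$

*Proof.* Insert (2.7) and the identity $2\gamma(\bar\mu^k-\lambda^*)^Tr^k=\|\mu^k-\lambda^*\|^2-\|\mu^{k+1}-\lambda^*\|^2$ into (2.5). ∎

**Lemma 4.2.** *If $(r^k)$ and $(\lambda^k-\mu^k)$ are square summable, then $(x^k,\lambda^k)$ and $(\tilde x^k,\lambda^k)$ converge to the same solution of (2.2).*

*Proof.* The last term of (4.1) is absolutely summable. Hence $V_k$ converges for every solution $(x^*,\lambda^*)$, and $\delta^k\to0$. In particular, $(x^k,\mu^k)$ is bounded and has a cluster point.

Since $\delta^k$, $r^k$ and $\lambda^k-\mu^k$ tend to zero, (2.3) and the closedness of the graphs of the $T_i$ show that this cluster point solves (2.2). The sequence $V_k$ formed with this solution converges, and it tends to zero along a subsequence. Its limit is therefore zero. ∎

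For the rest of this section and in Section 5, the blocks are convex and $\lambda^k,\gamma$ are given by (3.2). Put $\rho=\gamma(\ell+\frac12)$. With exact information, (3.2) would give $\mu^k-\rho r^k=\bar\mu^k-\gamma\ell r^k$. The error caused by the delay is thus

$$
\varepsilon^k=\lambda^k-(\mu^k-\rho r^k).
$$

For fixed $N\ge0$, abbreviate

$$
X^2=\sum_{k=0}^N\|\Delta^k\|_G^2,\qquad R^2=\gamma\sum_{k=0}^N\|r^k\|^2,\qquad S=\sum_{k=0}^N\|\delta^k\|_G^2 .
$$

**Lemma 4.3.** *We have $\sum_{k=0}^N\|\varepsilon^k\|^2\le\frac9{32}\gamma\ell^2X^2$. Consequently,*

$$
\sum_{k=0}^N(\varepsilon^k)^Tr^k\le\frac{3\ell}{\sqrt{32}}XR,\qquad \sum_{k=0}^N(\varepsilon^k)^T(r^k-r^{k-1})\le\frac3{16}X^2. \tag{4.2}
$$

*Proof.* We have $r^j-r^{j|k}=\sum_i\sum_{t_i^k<s\le j}A_i\Delta_i^s$, and $\Delta^s=0$ for $s<0$. Substitution in (3.2) gives

$$
\varepsilon^k=\gamma\sum_{i=1}^p\ \sum_{t_i^k<s\le k}\big(\ell+\tfrac12+k-s\big)A_i\Delta_i^s .
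$$

By (3.1), (2.1) and $p/\beta=1/(8\gamma\ell^2)$,

$$
\|\varepsilon^k\|\le\frac{\sqrt\gamma}{\sqrt8\,\ell}\sum_{n=0}^{\ell-1}\big(\ell+\tfrac12+n\big)\|\Delta^{k-n}\|_G .
$$

The weights sum to $\frac32\ell^2$, so Minkowski's inequality proves the first claim. Moreover, (2.1) gives $\sum_{k=0}^N\|r^k-r^{k-1}\|^2\le X^2/(8\gamma\ell^2)$. Both bounds in (4.2) now follow from the Cauchy–Schwarz inequality. ∎

It remains to control $X$. For this we use the augmented Lagrangian values

$$
\Psi_k=L(\tilde x^k,\mu^{k+1})+\frac\rho2\|r^k\|^2-\theta(x^*)=g_k-(\mu^{k+1}-\lambda^*)^Tr^k+\frac\rho2\|r^k\|^2,\qquad k\ge-1 .
$$

Absorbing delay errors by descent is classical in minimization [2], and descent of the augmented Lagrangian is combined with a small dual step in [13].

**Lemma 4.4.** *For all $N\ge0$,*

$$
\Psi_N-\Psi_{-1}\le R^2-\frac5{16}X^2-\frac{\alpha(2-\alpha)}2S. \tag{4.3}
$$

*Proof.* Since $\mu^k=\mu^{k+1}+\gamma r^k$,

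$$
(\mu^k-\lambda^*)^T(r^k-r^{k-1})=(\mu^{k+1}-\lambda^*)^Tr^k-(\mu^k-\lambda^*)^Tr^{k-1}+\gamma\|r^k\|^2 .
$$

Also $(r^k)^T(r^k-r^{k-1})\ge\frac12(\|r^k\|^2-\|r^{k-1}\|^2)$. Inserting $\lambda^k=\mu^k-\rho r^k+\varepsilon^k$ into (2.6) therefore yields

$$
\Psi_k-\Psi_{k-1}\le\gamma\|r^k\|^2+(\varepsilon^k)^T(r^k-r^{k-1})+(\Delta^k)^TG\delta^k .
$$

Sum over $k$ and apply (4.2) and (2.8). ∎

**Theorem 4.1.** *Let $E_0=V_0+\frac\ell2\Psi_{-1}$. Then $V_0\le2E_0$, and for all $N\ge0$,*

$$
\sum_{k=0}^N\Big(g_k+\frac{(2-\alpha)(2+\alpha\ell)}4\|\delta^k\|_G^2+\frac{\gamma\ell}{20}\|r^k\|^2\Big)+\frac12V_{N+1}\le E_0. \tag{4.4}
$$

*Proof.* We have $\lambda^k-\bar\mu^k=\varepsilon^k-\gamma\ell r^k$. Summing (4.1) and using (4.2) gives

$$
\sum_{k=0}^Ng_k+\frac{2-\alpha}2S+\ell R^2+V_{N+1}\le V_0+\frac{3\ell}{\sqrt{32}}XR .
$$

Adding $\ell/2$ times (4.3), we obtain

$$
\sum_{k=0}^Ng_k+\frac{(2-\alpha)(2+\alpha\ell)}4S+\ell\Big(\frac{R^2}2+\frac{5X^2}{32}-\frac{3XR}{\sqrt{32}}\Big)+V_{N+1}+\frac\ell2\Psi_N\le E_0 .
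$$

The expression in large parentheses is at least $R^2/20$, because $\frac3{\sqrt{32}}XR\le\frac5{32}X^2+\frac9{20}R^2$.

For $N\ge-1$, completing the square and using $g_N\ge0$ and $\rho\ge\gamma\ell$ gives

$$
\frac\ell2\Psi_N\ge-\frac{\ell}{4\rho}\|\mu^{N+1}-\lambda^*\|^2\ge-\frac12V_{N+1}.
$$

This proves (4.4). The case $N=-1$ proves $V_0\le2E_0$. ∎

**Theorem 4.2.** *For every $\alpha\in(0,2)$, every $\beta>0$ and all delays satisfying (3.1), the sequence $(x^k,\lambda^k)$ generated by (1.3) and (3.2) converges to a saddle point of $L$.*

*Proof.* By (4.4), $(r^k)$ and $(\delta^k)$ are square summable. By (2.9) and Lemma 4.3, so are $(\Delta^k)$ and $(\varepsilon^k)$. Hence so is $\lambda^k-\mu^k=\varepsilon^k-\rho r^k$, and Lemma 4.2 applies. ∎

**Remark 4.1.** The proof tolerates changes in finitely many $\lambda^k$, and also $x^0\notin\mathcal X$. Such changes add only a term $O(1+X+R)$ to the summed inequalities. Since $X^2\le4S$ by (2.9), this term is absorbed by the left-hand side of (4.4). For $k\ge\ell$, the stationary rule (3.4) agrees with (3.2) for constant delay and $\mu^0=\lambda^0$. It is therefore admissible, and $\sigma_{\rm cvx}\ge1/(8\ell^2)$.

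## 5 Convergence rate

### 5.1 Ergodic convergence rate

**Theorem 5.1.** *The averages $\bar x_N=\frac1{N+1}\sum_{k=0}^N\tilde x^k$ satisfy*

$$
\|\mathcal A\bar x_N-b\|\le\frac{4\sqrt{E_0/\gamma}}{N+1},\qquad |\theta(\bar x_N)-\theta(x^*)|\le\frac{E_0+4\|\lambda^*\|\sqrt{E_0/\gamma}}{N+1}.
$$

*Proof.* Theorem 4.1 gives $\|\mu^k-\lambda^*\|^2\le4\gamma E_0$ for all $k\ge0$. The first bound follows from

$$
\mathcal A\bar x_N-b=\frac{\mu^0-\mu^{N+1}}{\gamma(N+1)}.
$$

Convexity and (4.4) give $0\le L(\bar x_N,\lambda^*)-\theta(x^*)\le E_0/(N+1)$, which yields the second. ∎

The constant $E_0$ contains $\ell$ times an initial function gap. A warm-up without communication removes this term.

**Theorem 5.2.** *Let $\mu^0=0$, and obtain $x^0$ from any point $\hat x$ by $\ell$ local steps with multiplier $0$ and step size $1$. Then, for every $R_\lambda\ge\|\lambda^*\|$,*

$$
|\theta(\bar x_N)-\theta(x^*)|+R_\lambda\|\mathcal A\bar x_N-b\|\le\frac{16}{\alpha(N+1)}\Big(\|\hat x-x^*\|_G^2+\frac{8p\ell^2}\beta R_\lambda^2\Big). \tag{5.1}
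$$

*Proof.* Put $D_x=\|\hat x-x^*\|_G^2$, $D_\lambda=R_\lambda^2/\gamma$ and $s=\|x^0-x^*\|_G$. By (2.4) and (2.7), consecutive warm-up points $z,z^+$ satisfy

$$
2\big(\theta(z^+)-\theta(x)\big)\le\|z-x\|_G^2-\|z^+-x\|_G^2-\|z-z^+\|_G^2\qquad\forall x\in\mathcal X. \tag{5.2}
$$

Taking $x=z$ shows that $\theta$ is nonincreasing from the first computed point on. Taking $x=x^*$ and summing then gives

$$
2\ell\big(\theta(x^0)-\theta(x^*)\big)\le D_x-s^2 .
$$

On the other hand, $\theta(x^0)-\theta(x^*)\ge-R_\lambda\|r^{-1}\|$, and $\|r^{-1}\|\le s/(\sqrt{8\gamma}\,\ell)$ by (2.1). Hence $s^2\le D_x+s\sqrt{D_\lambda/2}$, which implies $s^2\le2D_x+D_\lambda/2$. As $\rho\le\frac32\gamma\ell$ and $\alpha<2$,

$$
E_0\le\frac{s^2}{2\alpha}+\frac{D_\lambda}2+\frac{D_x-s^2}4+\frac{3s^2}{64}\le\frac3{2\alpha}(D_x+D_\lambda).
$$

By Theorem 5.1, $N+1$ times the left-hand side of (5.1) is at most

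$$
E_0+8\sqrt{E_0D_\lambda}\le5E_0+4D_\lambda\le\frac{16}\alpha(D_x+D_\lambda). \qquad ∎
$$

The primal term in (5.1) does not depend on the delay.

### 5.2 Point-wise convergence rate

By (2.3), $(\tilde x^k,\lambda^k)$ is a solution whenever $\delta^k=0$ and $r^k=0$. These two vectors thus measure the violation of the optimality conditions. The following bound for the best iterate is immediate from (4.4).

**Theorem 5.3.** *For all $N\ge0$,*

$$
\min_{0\le k\le N}\Big\{\frac{(2-\alpha)(2+\alpha\ell)}4\|x^k-\tilde x^k\|_G^2+\frac{\gamma\ell}{20}\|r^k\|^2\Big\}\le\frac{E_0}{N+1}.
$$

## 6 The largest dual step

We now consider an arbitrary stationary rule (1.4) and put $C(q)=\sum_{j\ge\ell}c_jq^j$. This function is analytic on $\mathbb D$, and $(1-q)C(q)\to\sigma$ as $q\uparrow1$. As in [17], we view the algorithm as a linear system in feedback with the blocks.

### 6.1 An upper bound for convex blocks

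The next proof adapts the conformal mapping argument for gain margins in [14].

**Theorem 6.1.** *If $\alpha\sigma>4/\ell^2$, then $(\lambda^k)$ is unbounded for some starting point and some instance of (1.1) with $\theta=0$, $\mathcal X_i=\mathbb R$ and $m=2$.*

*Proof.* Take $b=0$ and $A_i=(\cos(it),\sin(it))^T$ for $i=1,\dots,p$, with $t\in[0,\pi/p]$. The eigenvalues of $B=\frac1p\sum_iA_iA_i^T$ are $0,1$ at $t=0$ and $\frac12,\frac12$ at $t=\pi/p$. By continuity, every $\kappa\in(0,1]$ is an eigenvalue for some $t$. Let $\lambda^0$ be a corresponding unit eigenvector, and let $x^0=0$.

Here $\delta_i^k=-A_i^T\lambda^k/\beta$, so (2.10) gives $(Z*r)^k=(p/\beta)B\lambda^k$. By (1.4), the series $\Lambda(q)=\sum_k(\lambda^0)^T\lambda^kq^k$ satisfies

$$
\big(1+\kappa F(q)\big)\Lambda(q)=\frac1{1-q},\qquad F=C/Z .
$$

Suppose that $(\lambda^k)$ is bounded in all these instances. Then each $\Lambda$ is analytic on $\mathbb D$, so $F$ omits the ray $(-\infty,-1]$. With the principal square root, the function

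$$
\phi=\frac{\sqrt{1+F}-1}{\sqrt{1+F}+1}
$$

maps $\mathbb D$ into $\mathbb D$ and vanishes to order at least $\ell$ at $0$. Schwarz's lemma gives $|\phi(q)|\le|q|^\ell$. For $0<q<1$ it follows that

$$
|F(q)|=\frac{4|\phi(q)|}{|1-\phi(q)|^2}\le\frac{4q^\ell}{(1-q^\ell)^2}.
$$

Multiplying by $(1-q)^2$ and letting $q\uparrow1$ yields $\alpha\sigma\le4/\ell^2$. ∎

### 6.2 An upper bound for monotone blocks

**Theorem 6.2.** *If $\sigma>\sigma_0$, then $(x^k)$ is unbounded for some starting point and some instance of (2.2) with identical, linear, strongly monotone blocks on $\mathbb R^2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $A_i=I$, $b=0$ and $T_i(x_i)=\beta\zeta x_i$ with $\operatorname{Re}\zeta>0$. Start from $x^0=0$ and $\lambda^0=\beta$. All blocks have the same iterates. By (2.3), (2.10) and (1.4),

$$
\big(\zeta+Z(q)+C(q)\big)\sum_{k\ge0}\tilde x_1^kq^k=\frac1{1-q}.
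$$

Suppose that $(x^k)$, and hence $(\tilde x^k)$, is bounded for every such $\zeta$. Then $W=Z+C$ omits every value $-\zeta$ on $\mathbb D$, so $\operatorname{Re}W\ge0$.

Let $\nu$ be the measure of $W$ from Lemma 2.2(a). Dominated convergence gives

$$
2\nu(\{1\})=\lim_{q\uparrow1}(1-q)W(q)=\sigma .
$$

Removing this atom shows that $W-\sigma J$ also has nonnegative real part. Its first $\ell$ coefficients are those of $Z-\sigma J$. Lemma 2.2(b) and Property 2.1 now give $\sigma\le\sigma_0$. ∎

### 6.3 Construction of admissible rules

One construction serves both classes of problems. In control terminology, $\Pi_\tau$ is a Popov multiplier [19].

**Theorem 6.3.** *Let $\tau\ge0$ and $0<\sigma<\sigma_\tau$. There is a stationary rule with delay $d$ and dual step $\sigma$ that is admissible for convex blocks. If $\tau=0$, it is also admissible for monotone blocks. Its series $C$ is rational, so it can be implemented by a finite recursion.*

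*Proof.* **Step 1: the rule.** Let $f_0,\dots,f_d$ be the first coefficients of $Z/\Pi_\tau-\sigma J$. By Property 2.1, their symmetrized Toeplitz matrix is positive definite. The same is true for the numbers $f_jt^j$ if $t>1$ is close enough to $1$.

Lemma 2.2(b) gives a function $F$ on $\mathbb D$ with first coefficients $f_jt^j$ and $\operatorname{Re}F\ge0$. Replacing $F(q)$ by $\frac12\big(F(q)+\overline{F(\bar q)}\big)$, we may assume that all its coefficients are real. Since $f_0>0$, the minimum principle gives $\operatorname{Re}F>0$ on $\mathbb D$.

A sufficiently long Taylor polynomial $P$ of $F(q/t)$ therefore begins with $f_0,\dots,f_d$ and satisfies $\operatorname{Re}P\ge\epsilon_0>0$ on the unit circle. Define

$$
C=\Pi_\tau(\sigma J+P)-Z. \tag{6.1}
$$

Then $c_j=0$ for $j\le d$. Moreover, $C(q)-\sigma q/(1-q)$ is analytic on a neighborhood of the closed unit disk, so $\sum_{j\ge1}|c_j-\sigma|<\infty$.

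**Step 2: a lower bound supplied by the blocks.** By (2.1), $H=G-\frac\beta p\mathcal A^T\mathcal A\succeq0$. Put

$$
\pi^k=\lambda^k-\lambda^*+\tfrac\beta p\mathcal A\delta^k,\qquad v=\Pi_\tau*r .
$$

The right-hand sides of (2.5) and (2.6) equal

$$
(\pi^k)^Tr^k+(\tilde x^k-x^*)^TH\delta^k\qquad\text{and}\qquad(\pi^k)^T(r^k-r^{k-1})+(\Delta^k)^TH\delta^k .
$$

By Lemma 2.1, the partial sums of the terms containing $H$ are bounded above. Sum (2.5) over $0\le k\le N$ and add $\tau$ times the sum of (2.6) over $1\le k\le N$. The resulting left-hand side is at least $-\tau g_0$. Since $v^k=r^k+\tau(r^k-r^{k-1})$ for $k\ge1$, we get

$$
\inf_N\ \sum_{k=0}^N(\pi^k)^Tv^k>-\infty. \tag{6.2}
$$

For $\tau=0$ only (2.5) is used, so (6.2) then holds for monotone blocks too.

**Step 3: an upper bound supplied by the rule.** By (1.4), (6.1) and (2.10) with $x=x^*$,

$$
\pi^k=\lambda^0-\lambda^*-\tfrac\beta p\big((\sigma J+P)*v\big)^k+\tfrac\beta p(1-\alpha)^k(\mathcal Ax^0-b).
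$$

Let $s_N=\sum_{k=0}^Nv^k$ and $U_N^2=\sum_{k=0}^N\|v^k\|^2$. The coefficients of $J$ are $\frac12,1,1,\dots$, so

$$
\sum_{k=0}^N(v^k)^T(J*v)^k=\tfrac12\|s_N\|^2 .
$$

Parseval's identity gives $\sum_{k=0}^N(v^k)^T(P*v)^k\ge\epsilon_0U_N^2$. Hence, with $\gamma=\sigma\beta/p$ and a constant $M$ independent of $N$,

$$
\sum_{k=0}^N(\pi^k)^Tv^k\le(\lambda^0-\lambda^*)^Ts_N-\frac\gamma2\|s_N\|^2-\frac{\beta\epsilon_0}pU_N^2+MU_N .
$$

The first two terms on the right add up to at most $\|\lambda^0-\lambda^*\|^2/(2\gamma)$. By (6.2), $U_N$ is bounded. The coefficients of $1/\Pi_\tau$ are summable, so $(r^k)$ is square summable.

Finally, define $\mu^k$ as in Section 4 with this $\gamma$ and $\mu^0=\lambda^0$. Then

$$
\lambda^k-\mu^k=-\frac\beta p\sum_{j=1}^k(c_j-\sigma)r^{k-j}
$$

is square summable as well, and Lemma 4.2 gives convergence. ∎

### 6.4 The thresholds

**Theorem 6.4.** *For all $p\ge2$, $\beta>0$, $\alpha\in(0,2)$ and $d\ge0$, the statements (1.5) and (1.6) hold.*

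*Proof.* Theorems 6.2 and 6.3 give $\sigma_{\rm mon}=\sigma_0$, and Property 2.2 evaluates $\sigma_0$. The three bounds in (1.5) follow, in order, from Remark 4.1, from Theorem 6.1, and from Theorem 6.3 with Property 2.2. ∎

**Remark 6.1.** Whenever $1/(8\ell^2)>\sigma_{\rm mon}$, the recursion (3.3) converges on every convex program with a saddle point, yet diverges on a strongly monotone linear problem. This happens, for example, if $d=1$ and $\alpha>31/16$, or if $\alpha=3/2$ and $d\ge20$. Theorem 4.2 therefore cannot be proved from monotonicity alone, which is all that the contraction arguments in [10, 11] need from the blocks.

**Remark 6.2.** One can instead wait for each sum and run (1.2) once every $\ell$ iterations. The product of the primal and dual steps per iteration is then below $4/\ell^2$, which is also the limit in Theorem 6.1. So if the subproblems are solved exactly and $\beta$ is free, pipelining does not improve the order of this product. The gain comes when the proximal weight cannot be made small, as in the next section.

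## 7 Extensions

### 7.1 Linearized subproblems

Suppose that $\theta_i=\varphi_i+h_i$, where both terms are convex and $\nabla h_i$ is $L_h$-Lipschitz. Choose $G_i'\succeq\beta A_i^TA_i+3L_hI$ and replace the subproblem in (1.3) by

$$
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\varphi_i(x_i)+\big(\nabla h_i(\tilde x_i^{k-1})-A_i^T\lambda^k\big)^Tx_i+\tfrac12\|x_i-x_i^k\|_{G_i'}^2\Big\}. \tag{7.1}
$$

The relaxation step and the rule (3.2) stay the same.

**Theorem 7.1.** *Theorems 4.1, 4.2 and 5.1–5.3 hold for (7.1), with $G$ replaced by $G'=\mathrm{diag}(G_1',\dots,G_p')$.*

*Proof.* Let $h(x)=\sum_ih_i(x_i)$. Convexity and smoothness give

$$
\nabla h(\tilde x^{k-1})^T(x-\tilde x^k)\le h(x)-h(\tilde x^k)+\tfrac{L_h}2\|\Delta^k\|^2 .
$$

Thus (2.4)–(2.6) hold with $G'$ in place of $G$ and the additional term $\frac{L_h}2\|\Delta^k\|^2$ on the right.

Keep measuring $X$ in the norm of $G$, so that Lemma 4.3 is unchanged, and put $Q=\sum_{k=0}^N\|\Delta^k\|^2$. In the proof of Theorem 4.1, the additional terms contribute $(1+\frac\ell2)\frac{L_h}2Q$. Using (2.8) with $H=G'\succeq G+3L_hI$ contributes $-\frac\ell2\cdot\frac{3L_h}2Q$. The total is $\frac{L_h}2(1-\ell)Q\le0$, so (4.4) holds.

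In Lemma 4.2, the additional terms are summable by (4.4) and (2.9), and $\nabla h(\tilde x^k)-\nabla h(\tilde x^{k-1})\to0$. In the warm-up, the additional term is absorbed by the last term of (5.2). The other steps are unchanged. ∎

For example, let $a=\max_i\|A_i\|$ and $G_i'=(\beta a^2+3L_h)I$, so that (7.1) is one proximal gradient step. Let $R_x\ge\|\hat x-x^*\|$ and $R_\lambda\ge\|\lambda^*\|$ be positive, and choose $\beta=\sqrt{8p}\,\ell R_\lambda/(aR_x)$. The right-hand side of (5.1) is then at most

$$
\frac{16}{\alpha(N+1)}\Big(3L_hR_x^2+2\sqrt{8p}\,(d+1)\,aR_xR_\lambda\Big).
$$

The delay multiplies only the coupling term. If the blocks waited for the sum after each gradient step, the same analysis would put the factor $d+1$ on both terms. Sliding methods [15] also separate local work from communication, by means of inner loops. Here the separation is obtained by a single loop with fixed parameters, under arbitrary bounded reporting delays.

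### 7.2 Unequal step sizes

Each block may use its own fixed $\alpha_i\in(0,2)$ without informing the others. Since $G$ is block diagonal, Lemma 2.1 can be applied block by block, and the coefficient $\frac12$ in (2.8) is the same for all blocks. After the first term of $V_k$ is replaced by $\sum_i\frac\beta{2\alpha_i}\|A_i(x_i^k-x_i^*)\|^2$, the proof of Theorem 4.2 goes through with the same rule (3.2).

## 8 Conclusions

A parallel splitting of the ALM can keep a step size in $(0,2)$ independently of both the number of blocks and the communication delay. For convex programs the cost is a dual step of order $d^{-2}$, and no stationary linear rule improves this order. For monotone blocks the exact threshold is (1.6), which has order $d^{-3}$.

Two questions remain open. The asymptotic constant for convex blocks is located here only between $8\sqrt3-12$ and $4$. The upper bounds of Section 6 concern stationary linear rules, and we do not know whether the gap between the two classes persists for time-varying or nonlinear ones.
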